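# Separating Probabilistic Grammars and Shift-Reduce Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic context-free grammars (PCFGs) and shift-reduce probabilistic pushdown automata (PPDAs) define the same distributions. We prove that neither has a translation of nearly linear size into the other, even an approximate one, as Abney, McAllester and Pereira (1999) conjectured for exact translations. For automata that consult one or two stack symbols and may use unary reductions, and for vocabularies that may grow with the model, the worst-case blow-up is quadratic in each direction, up to logarithmic factors. The sample sizes needed by minimum description length learners are separated in the same way, so the two inductive biases are incomparable. We also show that the cubic size of the classical conversion from general pushdown automata to grammars is optimal, with or without probabilities.

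## 1 Introduction

Generative models of syntax are commonly built in one of two ways. Grammar-based models (Charniak, 1997) grow a parse tree downward from its root. Shift-reduce models (Chelba and Jelinek, 1998; Johnson, 2001) produce words from left to right and assemble phrases on a stack. Abney, McAllester and Pereira (1999) proved that the corresponding formalisms, PCFGs and shift-reduce PPDAs, define the same distributions on strings. They left open whether the two have the same *inductive bias*. They conjectured that PCFGs have no concise translation into shift-reduce PPDAs, suggested that there is none in the other direction either, and raised the possibility that the biases are incomparable. Their own translations are polynomial, so we read "concise" as "of linear or nearly linear size". In this paper we prove both conjectures and derive the incomparability of the biases for learning by minimum description length.

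An example shows where the difficulty lies.

> Mary repaired her neighbor's sister's car's engine.

A lexicalized PCFG generates "engine" from "repaired", "car" from "engine", "sister" from "car" and "neighbor" from "sister". Each parameter links two closely related words. A shift-reduce model must say "neighbor" first, and then steer the chain of possessives toward something that can be repaired. It appears to need a parameter for "repaired" together with "sister", although no dependency joins them. The grammar has a difficulty of its own. An automaton lets information flow into a phrase from the left and out of it on the right, and a grammar appears to need both kinds of information in one nonterminal.

These observations are not proofs, because a model is free to use hidden symbols and trees unrelated to those of the model it imitates. It is also free to be slightly wrong, as every learned model is. Our main lower bounds allow both freedoms. They assume only that the imitating model gives at least a fraction $\theta$ of the correct probability to half of the sentences.

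Theorems 2 and 3 give the upper bounds. They translate in each direction at quadratic cost, for shift-reduce automata that may use unary reductions and may condition on either one or two stack symbols.

Theorem 4 exhibits shift-reduce PPDAs of size $m$, over nine letters and in the exact format of Abney et al., for which approximating grammars have size $\Omega(\theta m^2)$. For general PPDAs it gives $\Omega(\theta m^3)$. The cubic bound also holds for ordinary deterministic pushdown automata and context-free grammars.

Theorem 6 goes the other way. It exhibits PCFGs of size $n$, with $O(n)$ words and sentences of length $O(\log n)$, for which approximating shift-reduce PPDAs have size $\Omega(\theta n^2/\log^8 n)$. The automaton may condition on any number of stack symbols and back off to fewer. Theorem 8 treats a three-letter alphabet and arbitrary PPDAs whose stacks grow slowly with the output. It gives the bound $n^{2-\varepsilon}$, for exact translations only. Theorem 9 draws the consequences for learning.

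The closest earlier work is that of Nederhof and Satta (2006), who give conditions under which a parsing strategy can carry the probabilities of a grammar. Their negative results concern the automata that a strategy builds from the grammar, and do not bound the size of all automata for its distribution. Johnson (2001) compares the two kinds of model experimentally, and Butoi et al. (2022) give constructions for weighted bottom-up automata. Goldstine, Price and Wotschke (1982) showed that the classical conversion of automata to grammars uses the optimal number of *nonterminals*, and Ganty and Gutiérrez (2017) gave an asymptotically matching bound over one letter. Since an automaton of size $m$ never needs more than $O(m^2)$ nonterminals, counting them cannot give our cubic bound on *size*. We know of no earlier proof of that bound.

We conclude that neither formalism is the more economical. Each learns, from nearly linear amounts of data, some distributions that cost the other nearly quadratic amounts.

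## 2 Grammars and Approximation

A weighted context-free grammar (WCFG) $G$ over an alphabet $\Sigma$ has a start symbol $S$ and finitely many productions $X\xrightarrow{u}\alpha$ with $u>0$. Its *size* $|G|$ is the sum of $1+|\alpha|$ over the productions. The weight of a parse tree is the product of the weights of its productions. The weight of a string is the total weight of its parse trees from $S$. We consider only grammars for which the total weight of all strings is finite and positive, and we write $P_G(y)$ for the weight of $y$ divided by that total. In a PCFG the weights for each nonterminal sum to 1. A PCFG is *consistent* if the total weight of all strings is 1.

We use the following result (Abney et al., 1999, lemma 5; see also Chi, 1999).

**Lemma 1** *Delete from a WCFG $G$ the productions that occur in no parse tree from $S$. The remaining productions can be reweighted to form a consistent PCFG with distribution $P_G$.*

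In that PCFG, the trees rooted in any one nonterminal have total weight 1. A grammar is *binary* if its productions have the forms $X\to YZ$, $X\to Y$, $X\to a$ and $X\to\epsilon$. Fresh nonterminals make any grammar binary, at a constant factor in size and without changing its distribution.

Let $P$ be a distribution on strings, let $Q\ge0$ have total mass at most 1, and let $0<\theta\le1$. We say that $Q$, or a model defining $Q$, *$\theta$-approximates* $P$ if

$$\Pr_{y\sim P}[\,Q(y)\ge\theta P(y)\,]\ge\tfrac12 .$$

This is a weak requirement, implied by closeness in either of the usual senses.

- Let $\Delta(P,Q)=\sum_y\max(0,P(y)-Q(y))$. This is the variation distance, with the missing mass of $Q$ placed on an extra outcome. If $\Delta(P,Q)\le\frac14$, then $Q$ $\frac12$-approximates $P$.
- Suppose that the divergence $\mathrm E_P\log_2(P/Q)$ is at most $\kappa$. The negative part of $\log_2(P/Q)$ has mean below 1, so the positive part has mean at most $\kappa+1$. By Markov's inequality, $Q$ $4^{-\kappa-1}$-approximates $P$.

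For a nonnegative function $f$ we write $\|f\|_1$ for the sum of its values. Constants in asymptotic notation never depend on $\theta$.

## 3 Push-Down Automata

A PPDA has finitely many transitions $X,p\xrightarrow{a,w}Z_1\cdots Z_j,q$. In state $p$ with $X$ on top of the stack, this transition is taken with probability $w>0$. It outputs $a\in\Sigma\cup\{\epsilon\}$, replaces $X$ by $Z_1\cdots Z_j$ and enters state $q$. The machine starts with one stack symbol and halts when the stack is empty. Its size $|M|$ is the sum of $1+j$ over the transitions. We write $P_M(y)$ for the probability of halting with output $y$, and call $M$ *consistent* if it halts with probability 1.

For shift-reduce automata we regard the state as the top stack symbol. A *shift-reduce PPDA* has a start configuration $s_0s_1$ of two stack symbols and a finite set of nonempty strings of stack symbols, called *contexts*. Each context $\gamma$ carries a probability distribution over moves of two kinds.

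- A *shift* outputs one word and pushes one symbol.
- A *reduction* outputs nothing and replaces the top $j$ symbols by one symbol, where $1\le j\le|\gamma|$. It is *unary* if $j=1$ and *binary* if $j=2$.

A configuration is a string of stack symbols with its top at the right. The machine halts when one symbol remains. Otherwise it selects the longest context that is a suffix of the configuration and draws a move from it. If there is no such context it is stuck. We allow no unary reduction in the start configuration, where there is not yet a phrase to relabel. Consistency and $P_M$ are defined as before.

A *transition* is a context $\gamma$ together with a move of positive probability, and $|M|$ is the sum of $1+|\gamma|$ over the transitions. The *order* of $M$ is the length of its longest context. We call $M$ *strict* if all contexts have length two and all reductions are binary. The strict machines are the shift-reduce PPDAs of Abney et al.

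The wider definition matters because a lower bound on transitions can hold for a shallow reason. The uniform distribution on six-word palindromes over $n$ words has a PCFG of size $O(n)$. A strict automaton for it needs $\Omega(n^3)$ transitions: its third shift determines the whole configuration up to three possibilities, and that configuration must determine the last three words. Yet $O(n)$ contexts and symbols suffice once backing off is allowed. We therefore also consider the *inventory* $\iota(M)$, the number of contexts plus the number of stack symbols. It charges nothing for the distributions, however they are tied or smoothed. After unused symbols are deleted, $\iota(M)\le2|M|+2$.

**Theorem 2** *For every WCFG $G$ of size $n$ there is a shift-reduce PPDA $M$ of order two and size $O(n^2)$ with $P_M=P_G$.*

**Proof:** Take $G$ to be a consistent binary PCFG, and let $e(X)$ be the probability that $X$ derives $\epsilon$. The case $e(S)=1$ is trivial. Otherwise delete the $\epsilon$-productions, and for each $X\xrightarrow{u}YZ$ add $X\to Y$ with weight $u\,e(Z)$ and $X\to Z$ with weight $u\,e(Y)$. This preserves the weights of nonempty strings. Lemma 1 gives a consistent PCFG of size $O(n)$, without $\epsilon$-productions, for $P_G$ conditioned on $y\ne\epsilon$. We work with this grammar.

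Let $R(X,U)$ be the expected number of occurrences of $U$ on the leftmost branch of a tree rooted in $X$. It is finite, because that branch is an absorbing finite Markov chain. We have

$$\sum_{u:\,W\to a}R(X,W)\,u=1,\qquad R(X,U)=[X=U]+\sum_{u:\,V\to U\cdots}R(X,V)\,u .$$

The stack symbols include the nonterminals and the productions with two nonterminals on the right. The *goal* of such a production is its last symbol. Let $r$ be one with goal $X$.

In context $r$, for each $W\xrightarrow{u}a$, the machine outputs $a$ and pushes $W$ with probability $R(X,W)u$.

In context $rU$, where $R(X,U)>0$, it chooses a production $V\xrightarrow{u}U\cdots$ with probability $uR(X,V)/R(X,U)$. If that production is $V\to U$, it replaces $U$ by $V$. Otherwise it replaces $U$ by the production itself. When $U=X$, it uses the remaining probability $1/R(X,X)$ to replace $rU$ by the left side of $r$.

The two identities show that these are probability distributions. The executions that start with $r$ on top and end by removing it correspond bijectively to the trees rooted in $X$: the machine shifts the leftmost leaf, climbs the leftmost branch, and treats each right child recursively. The factors $R(X,\cdot)$ cancel along the branch, so the probability of the execution is the weight of the tree.

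Start in $\bot r_0$, where $r_0$ is treated as a production with goal $S$ and left side $\top$. In context $\bot r_0$, halt by a binary reduction with probability $e(S)$, and otherwise shift as above. In context $\bot\top$, halt by a binary reduction. Each of the $O(n)$ symbols $r$ contributes $O(n)$ transitions. ∎

This is the left-corner parser of Rosenkrantz and Lewis (1970) in shift-reduce form. For probabilistic versions see Manning and Carpenter (1997) and Nederhof and Satta (2006), and for the matrix $R$ see Stolcke (1995).

**Theorem 3** *A consistent shift-reduce PPDA of size $m$ and order at most two has an equivalent PCFG of size $O(m^2)$. A consistent general PPDA of size $m$ has one of size $O(m^3)$.*

**Proof:** Write $c(YZ)$ for the context selected when $YZ$ is on top. Let $c$ be a context with last symbol $Z$. The nonterminal $[c,X]$ stands for the executions that begin with a shift drawn from $c$, never alter the symbols originally present, and end with only $X$ above them. Classifying these executions by their last move gives the following productions, each weighted by the probability of that move.

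- $[c,X]\to a$, for a shift in $c$ that outputs $a$ and pushes $X$.
- $[c,X]\to[c,U]$, for a unary reduction to $X$ in $c(ZU)$.
- $[c,X]\to[c,U]\,[c(ZU),V]$, for a binary reduction to $X$ in context $UV$.

Add a formal context $c_0$ with last symbol $s_0$, and give it the production $[c_0,s_1]\xrightarrow{1}\epsilon$ in place of productions of the first kind. Add $S\to[c_0,U]$, weighted by the probability of a binary reduction in context $s_0U$. Parse trees now reproduce the halting executions and their probabilities. For fixed $c$, each transition contributes $O(1)$ productions. Lemma 1 completes the first claim.

The second claim is the classical triple construction. Split transitions so that each writes at most two symbols. Let $[pXq]$ stand for the executions that remove $X$ while passing from state $p$ to state $q$. A transition $X,p\xrightarrow{a,w}Z_1Z_2,p'$ gives the productions $[pXq]\xrightarrow{w}a\,[p'Z_2r][rZ_1q]$ for all states $q,r$, and shorter transitions are treated likewise. Each transition gives $O(m^2)$ productions, and lemma 1 applies again. ∎

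## 4 Nested Mirrors

Both bounds of theorem 3 are optimal.

**Theorem 4** *Over an alphabet of nine letters, the following hold for arbitrarily large $m$.*

*(a) There is a consistent strict shift-reduce PPDA $M$ of size $m$ such that every WCFG that $\theta$-approximates $P_M$ has size $\Omega(\theta m^2)$.*

*(b) There is a consistent PPDA $M$ of size $m$ such that every WCFG that $\theta$-approximates $P_M$ has size $\Omega(\theta m^3)$. Read as an acceptor, $M$ is deterministic and has no $\epsilon$-transitions.*

*An unweighted context-free grammar for the support of $P_M$ has size $\Omega(m^2)$ in case (a) and $\Omega(m^3)$ in case (b).*

Let $A,B_1,B_2,B_3$ be disjoint two-letter alphabets, and let $\#$ be a ninth letter. Fix positive integers $k_1,k_2,k_3$ with sum $K$. The *mirror distribution* $P$ generates

$$y=x_1\;\alpha\,\beta\;x_1\#x_2\;\beta^R\gamma\;x_2\#x_3\;\gamma^R\alpha^R\;x_3,$$

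where $R$ denotes reversal. The six strings are independent. Each $x_i$ is uniform in $A^{k_i}$. The strings $\alpha,\beta,\gamma$ consist of uniform letters from $B_1,B_2,B_3$ respectively, and each has length $2j$ with probability $q(1-q)^{j-1}$, where $j\ge1$ and $q=1/(24K)$. Call $y$ *long* if these three lengths are all at least $2K$. A sentence is long with probability at least $7/8$, and $\mathrm E|y|^3=O(K^3)$.

An automaton needs to remember only one $x_i$ at a time. We show that a grammar has a production that must account for all three.

**Lemma 5** *A WCFG that $\theta$-approximates $P$ has size $\Omega(\theta2^K)$. An unweighted grammar for the support of $P$ has size $\Omega(2^K)$.*

**Proof:** Take the grammar to be a consistent binary PCFG $G$ with $s$ productions. In a parse tree with exactly two leaves $\#$, call their lowest common ancestor the *pivot*. Its two children split the yield as $y=o'\,l\,r\,o''$, where $l$ and $r$ each contain one $\#$. The three *parts* of the split are $l$, $r$ and $o=(o',o'')$. Summing over pivot productions $\pi$ and splits gives

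$$P_G(y)=\sum_\pi\ \sum_{y=o'lro''}O_\pi(o)\,I_\pi(l)\,I'_\pi(r). \tag{1}$$

Here $I_\pi$ and $I'_\pi$ are the inside weights of the two children, and $O_\pi$ is the outside weight times the weight of $\pi$. We restrict $O_\pi$ to pairs without $\#$, restrict the inside weights to strings with one $\#$, and ignore productions that never label a pivot. Since $G$ has total weight 1,

$$\sum_\pi\|O_\pi\|_1\|I_\pi\|_1\|I'_\pi\|_1\le1. \tag{2}$$

Call a split of a sentence *clean* if its three cuts fall in the factors $\alpha\beta$, $\beta^R\gamma$ and $\gamma^R\alpha^R$ respectively, endpoints included. In any other split, one part contains a whole mirrored block and no letter of its mate. The cases are as follows.

| Position of a cut | Part | Block it contains |
|---|---|---|
| first cut left of $\alpha$ | $l$ | $\alpha$ |
| first cut right of $\beta$ | $o$ | $\beta$ |
| second cut left of $\beta^R$ | $r$ | $\beta^R$ |
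| second cut right of $\gamma$ | $l$ | $\gamma$ |
| third cut left of $\gamma^R$ | $o$ | $\gamma^R$ |
| third cut right of $\alpha^R$ | $r$ | $\alpha^R$ |

On the support of $P$, write $P_G=Q_1+Q_2$, where $Q_1$ collects the clean terms of (1).

*Clean splits.* Let $O_\pi(x_1,x_3)$ be the total of $O_\pi$ over pairs in which $o'$ begins with $x_1$ and $o''$ ends with $x_3$. Let $I_\pi(x_1,x_2)$ be the total of $I_\pi$ over strings containing $x_1\#x_2$, and define $I'_\pi(x_2,x_3)$ likewise. The sentences with given $x_1,x_2,x_3$ have $P$-mass $2^{-K}$. Their $Q_1$-mass is at most the sum over $\pi$ of the product of these three totals. By Cauchy–Schwarz and subadditivity of the square root,

$$\sum_y\sqrt{P(y)Q_1(y)}\le2^{-K/2}\sum_\pi\sum_{x_1,x_2,x_3}\sqrt{O_\pi(x_1,x_3)\,I_\pi(x_1,x_2)\,I'_\pi(x_2,x_3)} .$$

Cauchy–Schwarz in $x_2$ and then in $(x_1,x_3)$ bounds the inner sum by $(\|O_\pi\|_1\|I_\pi\|_1\|I'_\pi\|_1)^{1/2}$. One more application, in $\pi$, together with (2), bounds the right side by $\sqrt{s2^{-K}}$.

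*Other splits.* The *shape* $\lambda$ of a string records which of $A,B_1,B_2,B_3,\{\#\}$ supplies each letter. Fix the shape of a long sentence, the cuts of a split that is not clean, and $\pi$. Let $w$ be the total of the corresponding term of (1) over all strings of that shape. That term is a function of the part named in the table times a function of the other two parts.

Group the sentences of this shape by the value $\zeta$ of the block named in the table. Each group has $P$-mass at most $P(\lambda)4^{-K}$. Since $\zeta$ can be read from the argument of either factor, the term gives the group mass at most $a_\zeta b_\zeta$, where $(\sum a_\zeta)(\sum b_\zeta)=w$. The contribution of the term to $\sum\sqrt{PQ_2}$ is therefore at most

$$\sum_\zeta\sqrt{P(\lambda)4^{-K}a_\zeta b_\zeta}\le\sqrt{P(\lambda)4^{-K}w}.$$

The numbers $w$ sum to at most 1, and a sentence has at most $|y|^3$ splits. Cauchy–Schwarz gives

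$$\sum_{y\text{ long}}\sqrt{P(y)Q_2(y)}\le\sqrt{s\,4^{-K}\,\mathrm E|y|^3}=O\big(\sqrt{s2^{-K}}\big).$$

The long sentences with $P_G(y)\ge\theta P(y)$ have $P$-mass at least $3/8$. Hence $\frac38\sqrt\theta\le\sum_{y\text{ long}}\sqrt{P(y)P_G(y)}=O(\sqrt{s2^{-K}})$, which proves the first claim.

Now take an unweighted binary grammar for the support. Choose one parse for each sentence with $|\alpha|=|\beta|=|\gamma|=2K$. If two parses have the same pivot production, exchanging a part between them yields a sentence of the language. If both splits are clean, this forces the two sentences to agree on $x_1,x_2,x_3$. If they have the same cuts and are not clean, it forces agreement on the block named in the table. Counting fractions of the chosen sentences gives $1\le s\,(2^{-K}+O(K^3)4^{-K})$. ∎

**Proof of theorem 4:** A *register* is a string over $A$ of length at most $k$. There are fewer than $2^{k+1}$ registers.

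For (b) take $k_1=k_2=k_3=k$. A state consists of a register and a label from a fixed finite set, which records the phase and the parity of the current block. The machine collects each $x_i$ in the register while generating it, and empties the register to output the second copy. It pushes the letters of $\alpha,\beta,\gamma$ and pops them to output their reversals. It pops its bottom symbol with the last letter. Every transition outputs one letter and is determined by that letter, the state and the top symbol. The stack alphabet is fixed, so $m=\Theta(2^k)$, and lemma 5 applies with $2^K=\Theta(m^3)$.

For (a) take $k_1=2k$ and $k_2=k_3=k$, and write $x_1=x'x''$ with $|x'|=|x''|=k$. A stack symbol consists of a register and a label from a fixed finite set, which may also record one letter. A strict machine can output a letter and *rewrite* its top symbol, in a way that depends on the top two symbols. It shifts a marked copy of the new symbol and then reduces. Our machine proceeds as follows.

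1. Generate $x'$ by a shift followed by rewrites, collecting it in a register. Do the same for $x''$.
2. Generate $\alpha\beta$ with one shift per letter. Each new symbol records its letter and copies the register of the symbol that was second from the top. The lengths are even, so the top two registers end up holding $x',x''$ in that order.
3. Shift a working symbol that copies $x'$, and output $x'$ by this shift and further rewrites. Copy $x''$ from the symbol below and output it by rewrites. Output $\#$ and generate $x_2$, leaving $x_2$ in the register.
4. While the symbol below the top records a letter of $\beta$, output that letter by a rewrite, and remove that symbol by a reduction that keeps the top register.
5. Generate $\gamma$ with one shift per letter, recording the letter and copying $x_2$.
6. With a second working symbol output $x_2\#x_3$, leaving $x_3$ in its register.
7. Output $\gamma^R\alpha^R$ as in step 4. One extra reduction removes the first working symbol.
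8. Output $x_3$ by rewrites, and reduce until the machine halts.

There are $O(2^k)$ symbols, hence $O(4^k)$ contexts, each with $O(1)$ moves. Thus $m=\Theta(4^k)$, and lemma 5 applies with $2^K=\Theta(m^2)$. ∎

Cutting a parse tree into an inside and an outside is a standard source of lower bounds (Filmus, 2011; Mengel and Vinall-Smeeth, 2024). We cut it into three parts in order to count productions. The inequality used for clean splits is a form of that of Loomis and Whitney (1949).

## 5 Announced Walks

We now turn the chain of possessives from the introduction into a lower bound.

**Theorem 6** *For every sufficiently large $N=3\cdot2^j$ there is a consistent PCFG $G$ of size $n=\Theta(N\log N)$, with $2N$ words and sentences of length $O(\log n)$, that has the following property. If a shift-reduce PPDA $M$ of any order $\theta$-approximates $P_G$, then both $|M|$ and $\iota(M)+N$ are $\Omega(\theta n^2/\log^8n)$.*

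For each such $N$ there is a simple 3-regular bipartite graph with $N$ vertices on each side whose adjacency eigenvalues, apart from one copy each of $3$ and $-3$, have absolute value at most $2\sqrt2$ (Marcus, Spielman and Srivastava, 2015, theorem 5.5 and its proof). Its vertices are our words. By a *walk* we mean one that never immediately retraces an edge. The number of walks of length $\ell$ from a vertex is $D_\ell=3\cdot2^{\ell-1}$ for $\ell\ge1$, and $D_0=1$.

Let $A_\ell$ be the $N\times N$ matrix that counts walks of length $\ell$ from either side to the side they reach. Let $J$ be the all-ones matrix. In operator norm,

$$A_\ell=\frac{D_\ell}{N}J+E_\ell,\qquad\|E_\ell\|\le(\ell+1)2^{\ell/2}. \tag{3}$$

This is a standard calculation (Lubotzky, Phillips and Sarnak, 1988), and it is trivial for $\ell=0$. The walk-counting matrices $W_\ell$ on all vertices satisfy $W_2=W_1^2-3I$, and $W_{\ell+1}=W_1W_\ell-2W_{\ell-1}$ for $\ell\ge2$. By induction, an eigenvalue $2\sqrt2\cos\phi$ of $W_1$ gives $W_\ell$ the eigenvalue

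$$2^{\ell/2}\Big(\cos\ell\phi+\frac{\sin(\ell+1)\phi}{2\sin\phi}\Big),$$

which has absolute value at most $(\ell+1)2^{\ell/2}$. The eigenvalues $\pm3$ account for the multiple of $J$.

Put $L=6\lceil\log_2N\rceil$. Choose a uniform walk $v_0\cdots v_L$ starting on the left side, and output

$$v_L\ v_0\,v_1\cdots v_L .$$

The first word announces the destination. Every sentence has probability $p_0=1/(ND_L)$. The grammar $G$ builds the walk backward. Its nonterminal $[t,u,v]$ generates $v_0\cdots v_t$ given that $(v_{t-1},v_t)=(u,v)$:

$$S\xrightarrow{1/(3N)}v\,[L,u,v],\qquad[t,u,v]\xrightarrow{1/2}[t-1,u',u]\;v,\qquad[1,u,v]\xrightarrow{1}u\,v .$$

In the middle production $t\ge2$, and $u'$ ranges over the two neighbors of $u$ other than $v$. The size is $\Theta(NL)$.

We need one inequality before turning to automata.

**Lemma 7** *For a real matrix $E$, nonnegative vectors $f,g$ and a number $p>0$,*

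$$\Big|\sum_{u,x}E(u,x)\min\big(p,\,g(u)f(x)\big)\Big|\le\|E\|\sqrt{p\,\|f\|_1\|g\|_1}.$$

**Proof:** Put $a_s(u)=[s<g(u)]$ and $b_s(x)=f(x)\,[sf(x)<p]$. Then $\min(p,g(u)f(x))=\int_0^\infty a_s(u)b_s(x)\,ds$. The left side is thus at most $\|E\|\int\|a_s\|_2\|b_s\|_2\,ds$. Now apply Cauchy–Schwarz, using $\int\|a_s\|_2^2\,ds=\|g\|_1$ and $\int\|b_s\|_2^2\,ds=p\|f\|_1$. ∎

**Proof of theorem 6:** The automaton must at some time look back at the stack symbol left by the first word. If it looks early, one context must identify both the current vertex and the destination. If it looks late, it must have come close to the destination without looking. We bound both effects for every possible time.

Let $m=\max(\iota(M),N)$ and $k=m/N$. We will show that $m=\Omega(\theta N^2/L^6)$, so we may assume that $m\le N^2$.

*Dividing an execution.* Just after the second shift, the configuration is $s_0CZ$ or $s_0s_1CZ$ for some symbols $C,Z$. Call the following moves *sheltered* for as long as the selected context lies entirely above $C$. Sheltered moves leave $C$ and at least one symbol above it in place. A halting execution therefore reaches a first configuration whose selected context $\gamma$ covers $C$. That configuration is $\gamma$, $s_0\gamma$ or $s_0s_1\gamma$, so it belongs to a fixed set of at most $3m$ configurations.

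Let $b(z)$ be the largest probability, over this set, of outputting $z$ and halting. Then $b(z)\le1$ and $\|b\|_1\le3m$.

Let $f(x,v_0,Z)$ be the probability that the first two words are $x,v_0$ and that the second shift pushes $Z$. Then $\|f\|_1\le1$.

Consider also the process that starts from the stack $Z$ alone and draws moves by the longest-context rule, with no halting condition. Let $g_Z(u)$ be the probability that its output begins with $u$. Over strings $u$ of any one length, $g_Z$ sums to at most 1. A sequence of sheltered moves has the same probability in this process as in $M$. For a given configuration after the second shift, no complete sheltered phase is a proper prefix of another. So the probability of a complete sheltered phase with output $u$ is at most $g_Z(u)$, whatever lies below $Z$.

It follows that

$$P_M(x\,v_0\cdots v_L)\le\sum_{t=0}^LF_t\;b(v_{t+1}\cdots v_L),\qquad F_t=\sum_Zf(x,v_0,Z)\,g_Z(v_1\cdots v_t). \tag{4}$$

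Fix $t$, and put $\ell=L-t$ and $K=7(L+1)$. From now on, probabilities refer to a sentence drawn from $P_G$.

*The suffix.* For $\ell\ge1$, the string $v_{t+1}\cdots v_L$ is uniform on $ND_{\ell-1}\ge N2^{\ell-1}$ walks. The mean of $b$ is therefore at most $6k/2^\ell$. This also holds for $\ell=0$, since $k\ge1$. Except with probability $1/K$,

$$b(v_{t+1}\cdots v_L)\le6K\min(1,k/2^\ell). \tag{5}$$

*The prefix.* Write $u=v_1\cdots v_t$. A given walk $v_0u$ and destination $x$ occur with probability at most $p_0A_\ell(v_t,x)$. For any $p>0$, therefore,

$$\Pr[F_t\ge p]\le\frac{p_0}{p}\sum_{Z,v_0}\ \sum_{u,x}A_\ell(v_t,x)\min\big(p,\,g_Z(u)f(x,v_0,Z)\big), \tag{6}$$

where $u$ ranges over the continuations of $v_0$ to a walk of length $t$. Substitute (3). The multiple of $J$ contributes at most $D_\ell/N$ to the sum.

Let $\mu$ be the largest entry of $A_t$. For fixed $v_0$, the matrix $(u,x)\mapsto E_\ell(v_t,x)$ repeats each row of $E_\ell$ at most $\mu$ times, so its norm is at most $\sqrt\mu\,\|E_\ell\|$. Apply lemma 7 for each pair $(Z,v_0)$, and then Cauchy–Schwarz over the pairs. The contribution of $E_\ell$ to the sum is at most

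$$\|E_\ell\|\sqrt{p\,\mu\,\Psi},\qquad\text{where }\ \Psi=\sum_{Z,v_0}\sum_ug_Z(u).$$

Put $\kappa=\max(1,k/2^\ell)$. We claim that $\mu\Psi\le6\cdot2^L\kappa$.

- If $t\ge L/2$, then $2^t\ge N^3$, and (3) gives $\mu\le2\cdot2^t/N$ for large $N$. Each $u$ continues at most three vertices, so $\Psi\le3m$. Hence $\mu\Psi\le6k2^t$.
- If $t<L/2$, then $\mu\le2\cdot2^t$ and $\Psi\le mN\le N^3\le2^\ell$. Hence $\mu\Psi\le2\cdot2^L$.

This proves the claim. Now set $p=T/(N^22^t)$, so that $p_0/p=2N/(3T2^\ell)$. Then (6) becomes

$$\Pr[F_t\ge p]\le\frac1T+2(L+1)\sqrt{\kappa/T}.$$

Take $T=4K^2(L+1)^2\kappa$. Except with probability $2/K$,

$$F_t\le\frac{4K^2(L+1)^2\max(1,k/2^\ell)}{N^22^t}. \tag{7}$$

*Combining the bounds.* Except with probability $3(L+1)/K=3/7$, both (5) and (7) hold for every $t$. The minimum and the maximum multiply to $k/2^\ell$, so (4) gives

$$P_M(y)\le24K^3(L+1)^3\frac{k}{N^22^L}=36K^3(L+1)^3\,\frac{m}{N^2}\,p_0 .$$

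Since $3/7<1/2$, some sentence satisfies this inequality as well as $P_M(y)\ge\theta p_0$. Thus $m=\Omega(\theta N^2/L^6)=\Omega(\theta n^2/\log^8n)$, which is the bound on $\iota(M)+N$. Finally, $M$ must be able to output at least $N/2$ different first words. So $|M|\ge N/2$ and $m=O(|M|)$. ∎

Lemma 7 plays the role of the expander mixing lemma (Alon and Chung, 1988). The question it answers here, how many product distributions are needed to reproduce a correlation, goes back to Wyner (1975).

The proof depends on the moves having probabilities. For a grammar in Chomsky normal form, the textbook shift-reduce parser reproduces all tree weights with one unnormalized weight per production. Normalization is free for grammars by lemma 1, and theorem 6 shows that it is not free for shift-reduce automata.

## 6 Incremental Automata

Theorem 6 uses a large vocabulary, so that the destination is announced in one word. For exact translations we can do without this, and without the shift-reduce format. Call a general PPDA *$D$-incremental* if, whenever it has just output its $j$th letter, its stack holds at most $Dj$ symbols. Strict shift-reduce PPDAs are 2-incremental. The one-state top-down PPDA of a grammar has linear size, but it may push a whole left branch before it outputs any of it.

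**Theorem 8** *For every $\varepsilon>0$ there are $\delta>0$ and consistent PCFGs $G$ over three letters, of arbitrarily large size $n$, such that every $n^\delta$-incremental PPDA $M$ with $P_M=P_G$ has at least $n^{2-\varepsilon}$ transitions.*

**Proof:** Fix $r\ge2$ with $2r/(r+6)\ge2-\varepsilon$, and put $\delta=1/(2r(r+6))$. For a large integer $T$ let $d=T^r$, $L=Tr$ and

$$V=(\mathbb Z_{Td})^r\times\mathbb Z_{Trd^2}.$$

Choose $v_0$ uniformly in $V$. For $1\le t\le L$ choose a uniform digit $e_t\in\{0,\dots,d-1\}$, and put $v_t=v_{t-1}+\sigma_t(e_t)$. Here $\sigma_t(e)$ has $e$ in coordinate $t\bmod r$ of the first factor, $e^2$ in the second factor, and zero elsewhere. Let the *code* $\langle t,v\rangle$ be $\#$ followed by a fixed-length binary name of $(t,v)$. The sentence is

$$\langle L,v_L\rangle\ \langle0,v_0\rangle\langle1,v_1\rangle\cdots\langle L,v_L\rangle .$$

It is generated by

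$$S\xrightarrow{1/|V|}\langle L,v\rangle[L,v],\qquad[t,v]\xrightarrow{1/d}[t-1,v-\sigma_t(e)]\langle t,v\rangle,\qquad[0,v]\xrightarrow{1}\langle0,v\rangle .$$

Since $|V|=rTd^{r+3}$, the size is $n=O(T^2d^{r+4}\log d)\le d^{r+6}$ for large $T$. In particular $n^\delta\le\sqrt T$.

Call a sentence *straight* if $e_t$ depends only on $t\bmod r$. There are $|V|d^r\ge d^{2r}\ge n^{2-\varepsilon}$ straight sentences. They have two properties.

1. A straight sentence is the only sentence that begins with its first two codes. Indeed, the moduli are large enough that $v_L-v_0$ determines the sum of the digits in each residue class of $t$, and the sum of all their squares. Given the former sums, the latter is minimized uniquely when the digits in each class are equal.
2. Two straight sentences that share $r+1$ consecutive codes $\langle t,v_t\rangle\cdots\langle t+r,v_{t+r}\rangle$ are equal. These codes determine all the digits, and then $v_0$.

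Choose a halting execution for each straight sentence $y$. When the second code has just been output, the stack has height $h=O(\sqrt T\log T)$, which is at most $\lfloor T/2\rfloor$ for large $T$. Cut the rest of the execution at the first times the height reaches $h-1,h-2,\dots,1$. Each of the $h$ pieces starts from a state and a top symbol, and never inspects the stack below that symbol. The remaining $L$ codes include at least $\lfloor T/2\rfloor$ disjoint groups of $r+1$ consecutive codes, so some piece outputs a whole group. Assign to $y$ the state and top symbol at the start of that piece.

Suppose that $y$ and $y'$ are assigned the same pair. Follow the execution for $y$ to the start of its chosen piece, and continue with the chosen piece for $y'$. This has positive probability. Since $P_M=P_G$, the machine halts with a sentence almost surely, so the output so far is a prefix of a sentence. By property 1 that sentence is $y$. It contains a group of codes from $y'$, aligned by the letters $\#$, so $y=y'$ by property 2. Distinct straight sentences thus receive distinct pairs, and each pair has its own transition. ∎

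The theorem also covers shift-reduce PPDAs that are not strict, at the loss of a logarithmic factor. Write each stack symbol as $O(\log|M|)$ bits above a bottom marker. A general PPDA can find the selected context by popping bits along a trie of the reversed contexts and pushing back any excess. It then draws the move, and pushes the retained part of the context and the new symbol, or pops the marker if the move halts. This simulation has size $O(|M|\log|M|)$ and is $O(\log|M|)$-incremental.

The use of squares to make paths unique is due to Behrend (1946). Advancing the coordinates in turn follows Hesse (2003).

## 7 The Main Theorem

To compare inductive biases we apply one learning principle to both formalisms. Fix prefix-free binary codes for PCFGs and for shift-reduce PPDAs with rational weights. The codes list the productions or transitions, with symbols and weights in binary. We use two properties of the code length $c(H)$ of a model $H$. First, $c(H)\ge|H|$. Second, $c(H)=O(|H|\log|H|)$ when the alphabet size and all numerators and denominators are polynomial in $|H|$.

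Given independent sentences $y_1,\dots,y_s$ from $P$, the *grammar learner* returns a PCFG, and the *shift-reduce learner* a shift-reduce PPDA, that minimizes

$$2c(H)-\sum_i\log_2P_H(y_i).$$

This is minimum description length estimation in the style of Barron and Cover (1991). We place no limit on running time. A learner *learns $P$ from $s$ sentences* if its output satisfies $\Delta(P,P_H)\le\frac14$ with probability at least $\frac23$.

**Theorem 9** *For every sufficiently large $n$ there are distributions $P_1$ and $P_2$, with mean sentence length $O(\log n)$, such that the following hold.*

*(a) $P_1$ uses $O(n)$ words and has a PCFG of size $O(n)$. Every shift-reduce PPDA that $\theta$-approximates it has size $\Omega(\theta n^2/\log^8n)$. The grammar learner learns it from $O(n\log n)$ sentences, and the shift-reduce learner needs $\Omega(n^2/\log^{10}n)$.*

*(b) $P_2$ uses nine letters and has a strict shift-reduce PPDA of size $O(n)$. Every PCFG that $\theta$-approximates it has size $\Omega(\theta n^2)$. The shift-reduce learner learns it from $O(n\log n)$ sentences, and the grammar learner needs $\Omega(n^2/\log n)$.*

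**Proof:** Take $P_1$ from theorem 6 with $N\log N=\Theta(n)$, and $P_2$ from theorem 4(a) with $4^k=\Theta(n)$. Those theorems give the bounds on size. In each case the target $P$ has an exact model $H^*$ of the stated kind with $c(H^*)=O(n\log n)$.

Consider first the learner whose class contains $H^*$. It can return $H$ only if

$$\prod_i\sqrt{P_H(y_i)/P(y_i)}\ge2^{c(H)-c(H^*)} .$$

By Markov's inequality this has probability at most $2^{c(H^*)-c(H)}B^s$, where $B=\sum_y\sqrt{P(y)P_H(y)}$. If $\Delta(P,P_H)>\frac14$, the standard inequality $B^2\le1-\Delta^2$ gives $B^2<\frac{15}{16}$. Since the code is prefix-free, $\sum_H2^{-c(H)}\le1$. The probability of failure is therefore at most $2^{c(H^*)}(15/16)^{s/2}$, and $s=O(n\log n)$ suffices.

Now consider the other learner. Both formalisms have a model $U$ of size $O(|\Sigma|)$ that outputs uniform words and stops after each with probability $\frac12$. The returned model $H$ scores no worse than $U$, so

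$$|H|\le c(H)\le c(U)+\tfrac12\log_2(2|\Sigma|)\sum_i|y_i| .$$

With probability at least $0.9$ we have $\sum_i|y_i|=O(s\log n)$. Then $|H|=O(n\log n+s\log^2n)$ in case (a), and $|H|=O(1+s\log n)$ in case (b). If the learner succeeds with probability $\frac23$, some model of this size $\frac12$-approximates the target. The bounds on size now give the bounds on $s$. ∎

The lower bounds on $s$ use only the fact that the model is not much larger than the data. They apply equally to relative-frequency estimation from a treebank, under any annotation whose derivations have size linear in the length of the sentence.

The separation is also visible in perplexity. Fix $\varepsilon>0$, and take a model of the unsuitable kind with size at most $n^{2-\varepsilon}$. By section 2, its divergence from the target is at least $\frac\varepsilon2\log_2n-O(\log\log n)$ bits per sentence. Sentences have mean length $O(\log n)$, so the loss per word is bounded away from zero.

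## 8 Conclusions

PCFGs and shift-reduce PPDAs of order two simulate each other at quadratic cost. Up to logarithmic factors this cost is necessary in both directions, even for rough approximation on short sentences, and it carries over to the data needed for minimum description length learning. For general pushdown automata the cost of conversion to a grammar is cubic.

Three questions remain. Our lower bound for approximation by shift-reduce automata needs a growing vocabulary, and over a fixed alphabet we have treated only exact translation. The quadratic translation from grammars uses unary reductions and one-symbol contexts, and we have not determined the optimal exponent for translation into the strict format. Finally, we count productions, transitions and contexts, so our bounds do not cover models that compute their probabilities from features of structured symbols.

## References

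Steven Abney, David McAllester, and Fernando Pereira. 1999. Relating probabilistic grammars and automata. In *Proceedings of the 37th Annual Meeting of the ACL*, pages 542–549.

Noga Alon and Fan R. K. Chung. 1988. Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 72:15–19.

Andrew R. Barron and Thomas M. Cover. 1991. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054.

Felix A. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332.

Alexandra Butoi, Brian DuSell, Tim Vieira, Ryan Cotterell, and David Chiang. 2022. Algorithms for weighted pushdown automata. In *Proceedings of EMNLP*.

Eugene Charniak. 1997. Statistical parsing with a context-free grammar and word statistics. In *Fourteenth National Conference on Artificial Intelligence*, pages 598–603.

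Ciprian Chelba and Frederick Jelinek. 1998. Exploiting syntactic structure for language modeling. In *COLING-ACL '98*, pages 225–231.

Zhiyi Chi. 1999. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1):131–160.

Yuval Filmus. 2011. Lower bounds for context-free grammars. *Information Processing Letters*, 111(18):895–898.

Pierre Ganty and Elena Gutiérrez. 2017. Parikh image of pushdown automata. arXiv:1706.08315.

Jonathan Goldstine, John K. Price, and Detlef Wotschke. 1982. A pushdown automaton or a context-free grammar—which is more economical? *Theoretical Computer Science*, 18(1):33–40.

William Hesse. 2003. Directed graphs requiring large numbers of shortcuts. In *Proceedings of SODA*, pages 665–669.

Mark Johnson. 2001. Joint and conditional estimation of tagging and parsing models. In *Proceedings of the 39th Annual Meeting of the ACL*.

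Lynn H. Loomis and Hassler Whitney. 1949. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962.

Alexander Lubotzky, Ralph Phillips, and Peter Sarnak. 1988. Ramanujan graphs. *Combinatorica*, 8(3):261–277.

Christopher D. Manning and Bob Carpenter. 1997. Probabilistic parsing using left corner language models. In *Proceedings of the International Workshop on Parsing Technologies*.

Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. 2015. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182(1):307–325.

Stefan Mengel and Harry Vinall-Smeeth. 2024. A lower bound on unambiguous context free grammars via communication complexity. arXiv:2412.03199.

Mark-Jan Nederhof and Giorgio Satta. 2006. Probabilistic parsing strategies. *Journal of the ACM*, 53(3):406–436.

Daniel J. Rosenkrantz and Philip M. Lewis II. 1970. Deterministic left corner parsing. In *11th Annual Symposium on Switching and Automata Theory*, pages 139–152.

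Andreas Stolcke. 1995. An efficient probabilistic context-free parsing algorithm that computes prefix probabilities. *Computational Linguistics*, 21(2):165–201.

Aaron D. Wyner. 1975. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.
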